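# A Simple Proof of Weight Uniqueness for a Class of Analytic Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Training a neural net constrains the function that the net computes, and only indirectly its weights. Some ambiguity in the weights is unavoidable: hidden units may be renumbered and, when the activation $\sigma$ is odd, all the signs attached to a unit may be reversed. Sussmann [8] showed that there is no other ambiguity for irreducible nets with one hidden layer and $\sigma=\tanh$.

Albertini, Sontag and Maillot [1] extended this result in two steps. They reduced uniqueness, for odd $\sigma$, to a linear independence property called **IP**. Their main theorem then derives **IP** when $\sigma$ is analytic on a closed horizontal strip, except at two conjugate boundary points $z_0,\bar z_0$ where it blows up. Other classes of activations are treated in [6, 7]. Complex singularities are also the main tool for deep nets of $\tanh$ type; see [3, 9] and, recently, [5]. For the general strip criterion, we know of no earlier proof simpler than that of [1].

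In this note we simplify both steps. Independence follows from one observation: *a power series is not a linear combination of series with larger radii of convergence.* The dependence relation is examined at a single real point and is never continued into the complex plane. Uniqueness then follows by restricting to the line through a longest weight vector, with no generic choice and no induction.

The statement of [1, Theorem 1] needs a correction. The function $\sigma(x)=\tanh(x-1)$ meets its hypotheses, but the identity $\sigma(x)+\sigma(2-x)=0$ violates **IP**. Sign changes must be taken about the point $\operatorname{Re}z_0$. We prove the theorem in that form, for every $\sigma$ allowed in [1]. It is exactly the printed statement when $\operatorname{Re}z_0=0$, which is automatic for odd or even $\sigma$, so the application to nets in [1] is unaffected. We also determine which singularities force **IP** when $\operatorname{Re}z_0\ne0$. The results on recurrent nets, which [1] quotes from other papers, are not treated here.

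## 2 Single-Hidden Layer Nets

We use the terminology of [1]. A *net* $\Sigma$ with activation $\sigma:\mathbb R\to\mathbb R$ consists of a number $c_0$ and units $(c_i,B_i,\beta_i)\in\mathbb R\times\mathbb R^m\times\mathbb R$, $i=1,\dots,n$. Its *behavior* is the function

$$\mathrm{beh}_\Sigma(u)=c_0+\sum_{i=1}^n c_i\,\sigma(B_i\cdot u+\beta_i),\qquad u\in\mathbb R^m .$$

The net has *no offsets* if $c_0$ and all $\beta_i$ vanish. It is *irreducible* if $c_i\neq0$ and $B_i\ne0$ for every unit, and no two of the pairs $(B_i,\beta_i)$ agree up to sign. A *sign-flip* multiplies one unit by $-1$. Two nets are *equivalent* if one is obtained from the other by sign-flips and a renumbering of units.

**Definition 2.1** We say that $\sigma$ has property **IP** if

$$1,\ \sigma(b_1x+\beta_1),\ \dots,\ \sigma(b_lx+\beta_l)\tag{1}$$

are linearly independent on $\mathbb R$ whenever all $b_i\ne0$ and no two of the real pairs $(b_i,\beta_i)$ agree up to sign. Property **WIP** is the same requirement restricted to $\beta_1=\dots=\beta_l=0$. □

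We begin with the passage from independence to uniqueness, which is Lemma 2.2 of [1].

**Lemma 2.2** If $\sigma$ is odd and has property **IP**, then any two irreducible nets with the same behavior are equivalent. For nets with no offsets, **WIP** may replace **IP**.

*Proof.* Use sign-flips to make the first nonzero entry of every weight vector positive, in both nets. Subtracting the behaviors and collecting like terms gives

$$d_0+\sum_{k=1}^r d_k\,\sigma(W_k\cdot u+\gamma_k)\equiv0,$$

with distinct pairs $(W_k,\gamma_k)$ and nonzero $d_1,\dots,d_r$. If $r=0$, then $d_0=0$ and, by irreducibility, the nets have the same units.

Otherwise, let $W_1$ have the greatest Euclidean length. Put $u=xW_1$, so that the $k$th term has slope $b_k=W_k\cdot W_1$. By the Cauchy–Schwarz inequality and our choice of signs, $|b_k|<b_1$ unless $W_k=W_1$. Hence $(b_k,\gamma_k)\ne\pm(b_1,\gamma_1)$ for $k>1$. Absorb the terms of slope zero into the constant, and use oddness to merge terms whose pairs agree up to sign. The first term is untouched, so **IP** gives $d_1=0$, a contradiction. If there are no offsets, all $\gamma_k$ vanish and **WIP** suffices. ∎

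**Remark 2.3** Aligning signs and subtracting is standard; see for instance [2, Appendix B]. The proof in [1], adapted from [8], chooses a direction outside a union of hyperplanes and then matches the units one at a time. The familiar device of taking a longest vector replaces both steps, because only one term has to be separated from the rest. □

### 2.1 The Property IP

Let $z_0\in\mathbb C$ have real part $a$ and imaginary part $\lambda>0$, and let

$$D=\{z:\ |\operatorname{Im}z|\le\lambda\}\setminus\{z_0,\bar z_0\}.$$

As usual, "analytic on $D$" means analytic on an open set containing $D$. We assume the following about $\sigma:\mathbb R\to\mathbb R$.

> $(*)$ The function $\sigma$ extends analytically to $D$, and $|\sigma(z_k)|\to\infty$ along some sequence $z_k\to z_0$ in $D$.

This is the hypothesis of [1, Theorem 1], without the matching blow-up at $\bar z_0$, which we do not need.

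Write $R_f(t)$ for the radius of convergence of the Taylor series of $f$ at the real point $t$. From complex analysis we use only two facts: the identity theorem, and the convergence of the Taylor series at $t$ on every disc about $t$ where the function is analytic.

**Lemma 2.4** If $(*)$ holds, then $R_\sigma(a)=\lambda$, and $R_\sigma(t)>\lambda$ for all real $t\ne a$.

*Proof.* For $t\neq a$, the closed disc $|z-t|\le\lambda$ lies in $D$, so $R_\sigma(t)>\lambda$. For $t=a$ the open disc lies in $D$, so $R_\sigma(a)\ge\lambda$. If the series at $a$ converged on a larger open disc $\Delta$, its sum would be continuous at $z_0$ and equal to $\sigma$ on the connected set $\Delta\cap D$, contrary to $|\sigma(z_k)|\to\infty$. ∎

**Theorem 1** *Let $\sigma$ satisfy $(*)$. The functions (1) are linearly independent whenever all $b_i\neq0$ and*

$$(b_i,\beta_i-a)\neq\pm(b_j,\beta_j-a)\quad\text{for } i\ne j.\tag{2}$$

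*In particular, $\sigma$ has property* **IP** *if $a=0$, and this is always the case when $\sigma$ is odd or even.*

*Proof.* Write $f_i(x)=\sigma(b_ix+\beta_i)$, and suppose that there is a nontrivial relation. Keep only those $f_i$ that occur in it (there is at least one), numbered so that $|b_1|$ is largest. Define $x_1$ by $b_1x_1+\beta_1=a$. By Lemma 2.4,

$$R_{f_i}(x_1)=\frac{R_\sigma(b_ix_1+\beta_i)}{|b_i|}\ \ge\ \frac{\lambda}{|b_1|}.\tag{3}$$

Equality holds exactly when $b_i=\pm b_1$ and $\beta_i-a=-b_ix_1$, which by (2) means $i=1$. So the Taylor series of $f_1$ at $x_1$ is a linear combination of series with larger radii of convergence, which is impossible.

If $\sigma$ is odd or even, then $R_\sigma(-a)=R_\sigma(a)=\lambda$, so $a=0$. ∎

Together with Lemma 2.2, this gives the uniqueness result.

**Corollary 2.5** If $\sigma$ is odd and satisfies $(*)$, then two irreducible nets have the same behavior if and only if they are equivalent. ∎

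The standard examples are $\tanh$, with $z_0=\pi\mathrm i/2$, and $\arctan$, with $z_0=\mathrm i$.

The proof of Theorem 1 uses only the conclusion of Lemma 2.4. It therefore applies to every real-analytic $\sigma$ for which $R_\sigma$ attains its minimum at exactly one point $a$, whether or not $\sigma$ blows up. For instance, $\operatorname{arcsinh}$ stays bounded near $\pm\mathrm i$, but it has the same radii as its derivative $(1+x^2)^{-1/2}$, which satisfies $(*)$ with $z_0=\mathrm i$. Hence $\operatorname{arcsinh}$ has property **IP**.

**Remark 2.6** The idea of singling out the largest $|b_i|$ is taken from [1]. There one changes variables, continues the relation to a complex domain, checks that the other terms are regular at $z_0$, divides by $\sigma$, and passes to a limit. That argument is already brief on the page. The gain here is that all these operations on the relation are replaced by the one inequality (3), and complex variables are confined to a lemma about $\sigma$ alone. Comparing radii of convergence is itself classical, and is familiar from coefficient asymptotics [4, Chapter IV]. □

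### 2.2 Singularities off the Imaginary Axis

This subsection is not needed for the results above. Its purpose is to show that our correction gives up nothing that can be deduced from the singularities of $\sigma$ in the strip.

The reflection $z\mapsto2a-z$ exchanges $z_0$ and $\bar z_0$. When $a\ne0$, its pair $(-1,2a)$ differs from $\pm(1,0)$, so Definition 2.1 does not exclude it. This is the case missed in the proof in [1], and it produces the counterexample $\tanh(x-1)$, where $z_0=1+\pi\mathrm i/2$.

Consider the even and odd parts of $\sigma$ about $a$,

$$\sigma_\pm(t)=\tfrac12\bigl(\sigma(a+t)\pm\sigma(a-t)\bigr).$$

Both have radius at least $\lambda$ at $0$. Call $g:\mathbb R\to\mathbb R$ *regular* if it extends analytically to the whole closed strip $|\operatorname{Im}z|\le\lambda$. Equivalently, $g$ is real-analytic and $R_g(t)>\lambda$ for every real $t$. Adding a regular function preserves $(*)$ and leaves the singularities at $z_0,\bar z_0$ unchanged.

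**Theorem 2** *Let $\sigma$ satisfy $(*)$ with $a\ne0$.*

1. *If $R_{\sigma_+}(0)=R_{\sigma_-}(0)=\lambda$, then $\sigma$ has property* **IP**, *and so does $\sigma-g$ for every regular $g$.*
2. *Otherwise, $\sigma-g$ fails* **IP** *for some regular $g$.*

*Proof.* The condition in part 1 is unaffected by subtracting a regular function, so it is enough to treat $\sigma$. Take a relation violating **IP**, and choose $f_1$ and $x_1$ as before. Equality in (3) now holds for $i=1$ and for at most one other index, the one with $(b_i,\beta_i-a)=-(b_1,\beta_1-a)$. In the variable $t=b_1(x-x_1)$, these terms add up to

$$c\,\sigma(a+t)+c'\sigma(a-t)=(c+c')\,\sigma_+(t)+(c-c')\,\sigma_-(t),$$

where $c\neq0$, and $c'=0$ if there is no second index. By the relation, this function has radius greater than $\lambda$ at $0$, and hence so do its even and odd parts. This forces $c+c'=c-c'=0$, contrary to $c\ne0$.

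For part 2, choose a sign $\varepsilon$ with $R_{\sigma_\varepsilon}(0)>\lambda$, and let

$$g(x)=\sigma_\varepsilon(x-a)=\tfrac12\bigl(\sigma(x)+\varepsilon\,\sigma(2a-x)\bigr).$$

Then $R_g(a)>\lambda$, and $R_g(t)>\lambda$ for $t\neq a$ by Lemma 2.4, so $g$ is regular. The function $\tau=\sigma-g$ satisfies $\tau(x)+\varepsilon\,\tau(2a-x)\equiv0$, which violates **IP** because $a\ne0$. ∎

In the second case we make no claim about **IP** for $\sigma$ itself, but Theorem 1 still applies to it.
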